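# How wide is the classical-quantum gap of a causal structure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal structures of up to six nodes that admit non-classical quantum correlations have recently been identified. We ask how non-classical these correlations can be. Call the largest total variation distance from a quantum distribution to the classical set the *width* of the gap. Bell's causal structure has width 1, and one might expect that every gap can be amplified to this value. We show that this is false. For each $k$ we give a causal structure whose width is exactly the probability that a critical Poisson branching process dies out within $k$ generations: $1/e$, $e^{1/e-1}$, and so on. The Instrumental and Unrelated Confounders structures both have width $1/e$, whereas the Triangle and the structure settled by Khanna, Pusey and Colbeck have width 1. Finally, we prove that every causal structure of up to six nodes has width either 0 or at least $1/e$.

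## I. Introduction

A causal structure restricts the joint distribution of its observed variables, and the restriction can depend on whether its unobserved nodes are classical or quantum. When it does, the structure is said to have a classical-quantum gap. Bell's theorem [1] gives the first example. Gaps were later found in the Triangle [2], Instrumental [3,4] and Unrelated Confounders [5] structures. Henson, Lal and Pusey [6] reduced the candidates with at most six nodes to 21. Khanna, Pusey and Colbeck [7] proved a gap in the last open one, $G_1$, and report that forthcoming work covers sixteen of the others.

The proof for $G_1$ imposes exact conditions on the correlations, so it does not say how well a classical model could approximate them. This suggests asking how far a quantum distribution can be from every classical one. Distance to the classical set is an established measure in Bell scenarios [8], where parallel repetition [9] pushes it to 1. Much less is known elsewhere. In the Triangle, a distance of about $0.0025$ has been certified with four outcomes per node [10], and Fritz's argument has been made robust in other senses [11,12]. We know of no determination of the largest distance for any of the other structures named above.

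Our main result determines it for an infinite family of causal structures, and the values lie strictly between 0 and 1 (Theorem 1). We then show that it equals 1 for $G_1$ and the Triangle (Theorem 2), and that no structure of up to six nodes has a gap narrower than $1/e$ (Theorem 3). The proof of Theorem 3 uses neither the enumeration in [6] nor the forthcoming work cited in [7].

The constant $1-1/e$ is familiar from maximum coverage [13], and from the rounding of non-signalling strategies for channel coding [14] and channel simulation [15]. The first step of our classical simulation is a rounding of that kind. The new points are that quantum correlations make it tight, that this persists when the step is iterated, and that it holds against classical models with independent sources and no trusted inputs.

## II. Distances between classical and quantum correlations

A causal structure $G$ is a directed acyclic graph with observed and latent nodes. As in [7], latent nodes have no parents, and we also call them *sources*. Observed variables have finite alphabets, and $[d]=\{1,\dots,d\}$.

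**Definition 1 (Compatibility).** In a *classical model* the sources are independent random variables, and each observed node is a function of its parents and of private randomness. In a *quantum model* each source independently distributes a quantum state among its children. Each observed node then measures what it receives, with a POVM that may depend on its observed parents. The resulting sets of observed distributions are $\mathcal C(G)$ and $\mathcal Q(G)$.

The private randomness of a node can be moved into any of its sources, and we do this without comment.

**Definition 2 (Width).** Let $\Delta(P,P')=\frac12\sum_\omega|P(\omega)-P'(\omega)|$. The *width* of $G$ is
$$w(G)=\sup_{P\in\mathcal Q(G)}\ \inf_{P'\in\mathcal C(G)}\Delta(P,P'),$$
where the supremum includes all finite alphabets and $P'$ has the same alphabets as $P$.

For fixed alphabets $\mathcal C(G)$ is closed [16], so $w(G)>0$ exactly when there is a gap. Deleting an observed node cannot increase the width, since it amounts to giving that node a one-letter alphabet. All our lower bounds use the fact that, for any event $\Omega$,
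$$1-\Delta(P,P')\le P(\Omega^c)+P'(\Omega).\tag{1}$$

**Definition 3 (Relay structures).** For $k\ge1$, the structure $R_k$ consists of a chain of observed nodes
$$Z\to X_0\to X_1\to\dots\to X_k$$
and sources $\Lambda_1,\dots,\Lambda_k$, where $\Lambda_i$ has children $X_0$ and $X_i$.

The structure $R_k^+$ has the same observed nodes, with the arrow $Z\to X_0$ replaced by $X_{k-1}\to Z$. It has two sources: $\Lambda$, with children $Z,X_0,\dots,X_{k-1}$, and $\Lambda'$, with children $X_0,X_k$.

Thus $R_1$ is the Instrumental structure and $R_1^+$ is the Unrelated Confounders structure. Letting $\Lambda$ carry $Z$ and $\Lambda_1,\dots,\Lambda_{k-1}$ shows that $\mathcal C(R_k)\subseteq\mathcal C(R_k^+)$ and $\mathcal Q(R_k)\subseteq\mathcal Q(R_k^+)$.

Finally, put
$$\varphi(t)=1-e^{-t},\qquad s_0=1,\qquad s_k=\varphi(s_{k-1}).$$
Then $s_k$ is the probability that a branching process with Poisson offspring of mean one survives to generation $k$. The numbers $1-s_k$ begin $0.368,\ 0.531,\ 0.626$ and increase to 1.

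## III. Results

**Theorem 1.** *For every $k\ge1$ we have $w(R_k)=1-s_k$. Moreover, $w(R_1^+)=1/e$. If only $j$ of the sources of $R_k$ may be quantum, where $1\le j\le k$, then the supremum of the distance to $\mathcal C(R_k)$ is $1-s_j$.*

To see where these numbers come from, note that a classical $X_0$ knows how every later node will respond. It can therefore choose among the paths $(x_0,\dots,x_k)$ that these responses leave open. We set it a task in which the acceptable open paths, traced backwards from $x_k$, behave at best like a critical branching process. A quantum $X_0$ can instead steer each node to the response it needs.

The two directions are stated separately.

**Lemma 1.** *If $P\in\mathcal Q(R_k)$ has a model with $j\ge1$ quantum sources and all others classical, then some $P'\in\mathcal C(R_k)$ satisfies $P'\ge s_jP$ pointwise. If $P\in\mathcal Q(R_1^+)$, then some $P'\in\mathcal C(R_1^+)$ satisfies $P'\ge s_1P$.*

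**Lemma 2.** *For every $\delta>0$ there is a $P\in\mathcal Q(R_k)$ at distance at least $1-s_k-\delta$ from every member of $\mathcal C(R_k^+)$.*

Since $P'\ge sP$ implies $\Delta(P,P')\le1-s$, the lemmas give the first two claims of Theorem 1 and the upper bound in the third. For the remaining lower bound, take the distribution of Lemma 2 for $R_j$ and insert after $X_0$ a further $k-j$ nodes that copy their input. Marginalising over these nodes maps $\mathcal C(R_k)$ into $\mathcal C(R_j)$ and does not increase distances.

*Proof of Lemma 1.* Condition on $Z$ and on the values of the classical sources, and let $\tilde P$ be the resulting distribution of the path. Let $p_i(x_i|x_{i-1})$ be the probability that $X_i$ outputs $x_i$ when its input is set to $x_{i-1}$. If $\Lambda_i$ is classical, $p_i$ is given by a function $f_i$. If $\Lambda_i$ is quantum, $p_i$ does not depend on the conditioning.

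Summing the joint measurement operators of $X_0,\dots,X_i$ over $x_0,\dots,x_{i-1}$ gives an operator bounded by the identity. As the sources are independent, we obtain the following extension of Pearl's instrumental inequality [17]:
$$\tilde P(x_i,\dots,x_k)\le\prod_{l>i}p_l(x_l|x_{l-1}),\qquad 0\le i\le k.\tag{2}$$

Replace each quantum source $\Lambda_i$ by a random function $f_i$ whose values $f_i(x)\sim p_i(\cdot|x)$ are independent, and let $X_i=f_i(X_{i-1})$. Call a path *open* if $x_i=f_i(x_{i-1})$ for all $i$. The node $X_0$ knows all the functions, so it can bring about any open path.

Fix a set $W$ of paths and let $\nu$ be the restriction of $\tilde P$ to $W$. Define
$$t_i(x_i)=\frac{\nu(x_i,\dots,x_k)}{\prod_{l>i}p_l(x_l|x_{l-1})},\qquad T_i=\sum_{x_i}t_i(x_i),$$
where the numerator is a marginal of $\nu$ and $x_l=f_l(x_{l-1})$ for $l>i$. By (2), $t_i\in[0,1]$. Also $T_k=\tilde P(W)$, and $T_0>0$ implies that $W$ contains an open path.

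Given $f_{i+1},\dots,f_k$, the variables $t_{i-1}(x)$ are independent and their means sum to $T_i$. If $\Lambda_i$ is classical, they are constant and $T_{i-1}=T_i$. Otherwise we use $e^{-\theta t}\le1-\varphi(\theta)t$, valid for $t\in[0,1]$ and $\theta>0$, to get
$$\mathbb E\,e^{-\theta T_{i-1}}\le\mathbb E\,e^{-\varphi(\theta)T_i}.$$
Combining the $k$ steps and letting $\theta\to\infty$ gives $\Pr[T_0=0]\le\exp(-s_{j-1}\tilde P(W))$. By concavity of $\varphi$,
$$\Pr[W\text{ contains an open path}]\ge\varphi\big(s_{j-1}\tilde P(W)\big)\ge s_j\tilde P(W).\tag{3}$$

Regard each tuple of functions as a supply equal to its probability, available to its open paths. Give each path $\omega$ the demand $s_j\tilde P(\omega)$. Since (3) holds for all $W$, the max-flow min-cut theorem shows that all demands can be met. The flow is a randomised rule by which $X_0$ selects each $\omega$ with probability at least $s_j\tilde P(\omega)$. The rule may depend on $Z$ and the classical sources, which $X_0$ sees. Averaging over these gives $P'\ge s_jP$.

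In $R_1^+$ we similarly have $P(z,x_0,x_1)\le p(z|x_0)\,p_1(x_1|x_0)$. Apply the argument with $k=1$, treating $(Z,X_1)$ as a single node. Its random function is a pair of independent functions, so one can be placed in each source. ∎

For Lemma 2 we need lists of measurements that behave classically like independent samples, yet allow almost perfect steering. Steering with overlapping bases appears in [18]. The classical estimate rests on the following result of Klartag and Regev [19, Theorem 5.2 of the arXiv version].

> Let $f,g\ge0$ be bounded functions of mean 1 on the unit sphere of $\mathbb R^n$, and put $\kappa=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. Let $(u,v)$ be a uniformly random orthonormal pair. If $\kappa\le cn$, then $|\mathbb E f(u)g(v)-1|\le C\kappa/n$. Here $c,C>0$ are universal constants.

**Lemma 3.** *Let $0<\varepsilon<1$ and $\psi(t)=\varphi(t)+\varepsilon t$. For every sufficiently large $d$ there are an integer $N\ge d$, orthonormal bases $(e^x_1,\dots,e^x_d)$ of $\mathbb R^d$ indexed by $x\in[N]$, and for each $j\in[d]$ a random list $L_j\in[N]^d$, such that:*

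*(a) For each possible value $(x^1,\dots,x^d)$ of $L_j$, some orthonormal basis $(v_i)$ has $\langle v_i,e_j^{x^i}\rangle^2\ge1-\varepsilon$ for all $i$.*

*(b) For every $S\subseteq[N]$, the list $L_j$ meets $S$ with probability at most $\psi(d|S|/N)$.*

*Proof.* Let $(v_1,\dots,v_d)$ be a Haar-random orthonormal basis. We first show that, for large $d$, every measurable $f$ from the sphere to $[0,1]$ with mean $t/d$ satisfies
$$1-\mathbb E\prod_{i=1}^d\big(1-f(v_i)\big)\le\psi(t).\tag{4}$$
For $t<\varepsilon$ this follows from the union bound, since $t\le\varphi(t)+t^2/2$. For $t>1/\varepsilon$ it is trivial. So let $\varepsilon\le t\le1/\varepsilon$. The estimates below are uniform in $f$.

Consider the set of $v$ for which the mean of $f$ on the sphere of $v^\perp$ exceeds $(1+d^{-1/2})t/d$. It has measure less than $e^{-d^{1/3}}$. Otherwise, taking $g$ to be its normalised indicator in the quoted result would give $d^{-1/2}\le O(d^{-2/3}\log d)$. Downward deviations are bounded in the same way.

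Put $m_i=\mathbb E[f(v_{i+1})|v_1,\dots,v_i]$ and fix $r$. Applying this observation inside successive orthogonal complements shows that $m_i=(1+o(1))t/d$ for all $i<r$, except with probability $2re^{-d^{1/3}}$. This probability is smaller than any power of $1/d$, so induction gives
$$\mathbb E f(v_1)\cdots f(v_l)=(1+o(1))(t/d)^l\qquad(l\le r).$$
For odd $r$, the Bonferroni inequality now bounds the left side of (4) by $\sum_{l=1}^r(-1)^{l-1}t^l/l!+o(1)$. Taking $r$ and then $d$ large makes this at most $\varphi(t)+\varepsilon^2$, which proves (4).

For large $N$, partition $SO(d)$ into $N$ cells of equal Haar measure and operator-norm diameter at most $\varepsilon$ (see, e.g., [20]). Let basis $x$ consist of the columns of a fixed matrix in cell $x$. To generate $L_j$, draw $(v_i)$ as above. Independently for each $i$, draw a Haar-random matrix conditioned to have $j$th column $v_i$, and let $x^i$ be its cell.

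Then $\|v_i-e_j^{x^i}\|\le\varepsilon$, which gives (a). For (b), apply (4) with $f(v)$ the probability that a matrix conditioned to have $j$th column $v$ lies in a cell of $S$. This function has mean $|S|/N$. ∎

*Proof of Lemma 2.* Fix a small $\varepsilon$ and a large $d_k$. For $i=k,\dots,1$, apply Lemma 3 with $d=d_i$ and call the resulting integer $d_{i-1}$.

A *challenge* consists of a uniform target in $[d_k]$ and a list $L_{i,j}$ for every level $i\in[k]$ and every $j\in[d_i]$, all drawn independently. A path *passes* the challenge if $x_k$ is the target and $x_{i-1}$ appears in $L_{i,x_i}$ for every $i$.

*Step 1: the quantum strategy.* Let $\Lambda_i$ distribute $\sum_a|aa\rangle/\sqrt{d_i}$, and let $X_i$ measure in the basis labelled by its input. Given a challenge, $X_0$ works backwards from the target. Having chosen $x_i$, it measures its half of $\Lambda_i$ in the basis that Lemma 3(a) provides for $L_{i,x_i}$. It takes $x_{i-1}$ to be the list entry indexed by the outcome, and finally outputs $x_0$. By (a), on input $x_{i-1}$ the node $X_i$ outputs $x_i$ with probability at least $1-\varepsilon$. Every challenge is therefore passed with probability at least $1-k\varepsilon$.

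*Step 2: fixed classical responses.* Fix functions $f_i:[d_{i-1}]\to[d_i]$. Put $V_0=[d_0]$ and
$$V_i=\{j:\ L_{i,j}\text{ meets }V_{i-1}\cap f_i^{-1}(j)\},\qquad\rho_i=\mathbb E|V_i|/d_i.$$
The lists at level $i$ are independent of $V_{i-1}$, and the sets $V_{i-1}\cap f_i^{-1}(j)$ partition $V_{i-1}$. Lemma 3(b) and Jensen's inequality give $\rho_i\le\psi(\rho_{i-1})$. Since $\varphi$ is increasing and 1-Lipschitz, $\rho_i\le s_i+i\varepsilon$.

Write $N=d_{k-1}$. For $J\subseteq[N]$, let $h_J$ be the probability that some open path with $x_{k-1}\in J$ passes. The same reasoning gives $h_J\le\psi(\rho_J)$, where $\rho_J=\mathbb E|V_{k-1}\cap J|/N$. Suppose now that disjoint sets $J$ are each given their own independent challenge. The probability of at least one success is
$$1-\prod_J(1-h_J)\le1-\prod_Je^{-\rho_J}+\varepsilon\sum_J\rho_J\le\psi(\rho_{k-1})\le s_k+k\varepsilon.\tag{5}$$

*Step 3: the distribution.* We cannot let $Z$ be the challenge, because a classical model is free to change how $Z$ is generated. Instead we use a table $\tau$ of challenges indexed by $[M]\times[M]$, with $M$ large.

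Let $Z$ be uniform on $[M]$. Let $\Lambda_k$ also carry a uniform label $r\in[M]$, which $X_k$ appends to its output. The node $X_0$ follows Step 1 with the challenge $\tau(z,r)$. This defines $P\in\mathcal Q(R_k)$.

*Step 4: choosing the table.* Consider tuples $\lambda=(f_1,\dots,f_{k-1},\hat z)$ and $\lambda'=(f_k,\hat r)$, where $\hat z,\hat r:[N]\to[M]\cup\{\bot\}$. Put $u(\lambda,\lambda')=1$ if some open path, with $x=x_{k-1}$, has $\hat z(x),\hat r(x)\ne\bot$ and passes $\tau(\hat z(x),\hat r(x))$. Otherwise put $u=0$.

Draw the entries of $\tau$ independently. Grouping the values $x$ by the entry they use, (5) gives $\mathbb E_\tau u(\lambda,\lambda')\le s_k+k\varepsilon$.

Given sequences $\lambda_1,\dots,\lambda_M$ and $\lambda'_1,\dots,\lambda'_M$, let $n_{xz}$ count the terms of the first with $\hat z(x)=z$, and define $n'_{xr}$ likewise for the second. Call the pair *spread* if these counts are at most $M^{1/4}$ for all $x\in[N]$ and $z,r\in[M]$. Its *score* is $M^{-2}\sum_{a,b}u(\lambda_a,\lambda'_b)$.

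Changing $\tau(z,r)$ changes the score by at most $c_{zr}=M^{-2}\sum_xn_{xz}n'_{xr}$. For a spread pair, $c_{zr}\le NM^{-3/2}$ and $\sum_{z,r}c_{zr}\le N$. By McDiarmid's inequality [21], its score exceeds $s_k+(k+1)\varepsilon$ with probability at most
$$\exp\Big(-2\varepsilon^2\Big/\sum_{z,r}c_{zr}^2\Big)\le\exp\big(-2\varepsilon^2M^{3/2}/N^2\big).$$
There are only $\exp(O(M\log M))$ pairs of sequences. For large $M$ we can thus fix a table for which every spread pair has score at most $s_k+(k+1)\varepsilon$.

*Step 5: arbitrary classical models.* In a classical model for $R_k^+$, the two sources determine independent tuples $\lambda$ and $\lambda'$ of response functions. Put $K=N/\varepsilon$. Call $z$ *heavy* if $\Pr[\hat z(x)=z]>K/M$ for some $x$, and likewise for $r$. At most $\varepsilon M$ values of each are heavy. Replace all heavy values in the tuples by $\bot$.

Draw $M$ independent copies of each tuple. The resulting pair has expected score $\mathbb E\,u(\lambda,\lambda')$. With $m=\lceil M^{1/4}\rceil$, it fails to be spread with probability at most $2NMK^m/m!$. This bound does not depend on the model and is below $\varepsilon$ for large $M$. Hence $\mathbb E\,u\le s_k+(k+2)\varepsilon$.

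Let $\Omega$ be the event that the observed $z$ and $r$ are not heavy and the observed path passes $\tau(z,r)$. Then $P(\Omega^c)\le(k+2)\varepsilon$, while the classical distribution has $P'(\Omega)\le\mathbb E\,u$. By (1), $\Delta(P,P')\ge1-s_k-(2k+4)\varepsilon$. ∎

## IV. Other causal structures

We turn to the structures of [7], using the same labels. Take observed nodes $C,D,E,F$ with an arrow $C\to D$, a source $A$ with children $E,F$, and a source $B$ with children $D,F$. We distinguish two ways of adding arrows between observed nodes.

* **Type I:** $D$ is the only child of $C$, and there is no arrow $E\to D$.
* **Type II:** there is an arrow $C\to E$, and the only further arrows allowed are $D\to E$ and $F\to C$.

The structure $G_1$ has added arrows $C\to E$ and $D\to E$, so it is of type II. The structure $G_2$ of [7] has only $D\to E$ added, so it is of type I. In the Triangle, $C$ is instead a source with children $D,E$, and there are no arrows between observed nodes.

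**Theorem 2.** *The Triangle and all structures of types I and II have width 1. In particular, $w(G_1)=w(G_2)=1$.*

As in [2,7], we embed a Bell test between $D$ and $F$. It must now stay hard when outcomes are communicated and when the classical model is only rarely right. We use the measurements of [22] with independent settings, and analyse them by hypercontractivity in the spirit of [19,23].

Let $n$ be a power of two, let $H_1,\dots,H_n$ be the rows of a Hadamard matrix, and let $\circ$ be the entrywise product. The settings $x,y\in(\{\pm1\}^n)^\ell$ are independent and uniform, each with $S=2^{\ell n}$ values. The parties share $\ell$ maximally entangled states of local dimension $n$. They measure the $i$th in the bases $\{x_i\circ H_a/\sqrt n\}_a$ and $\{y_i\circ H_b/\sqrt n\}_b$. The outcomes $a,b\in[n]^\ell$ obey
$$P(a,b|x,y)=n^{-2\ell}\prod_{i=1}^\ell\xi_i^2,\qquad\xi_i=\langle x_i\circ H_{a_i},\,y_i\circ H_{b_i}\rangle/\sqrt n.$$
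Each of the triples $(x,y,a)$, $(x,y,b)$ and $(y,a,b)$ is uniform under $P$.

Let $W$ be the event $\sum_i|\xi_i|\ge3\ell/2$. Under $P$ the $\xi_i$ are independent, each with the law of a normalised sum of $n$ random signs reweighted by its square. Thus $\mathbb E\xi_i^2\le3$, and $\mathbb E|\xi_i|\to2\sqrt{2/\pi}>1.59$ as $n\to\infty$. For large $n$, Chebyshev's inequality gives $P(W^c)=O(1/\ell)$.

**Lemma 4.** *Fix $\ell$ and $K\ge1$, and let $n$ be sufficiently large. Suppose that*
$$\mu(x,y,a,b)=S^{-2}\,\mathbb E_\lambda\big[g_{\lambda ab}(x)\,h_{\lambda ab}(y)\big],\qquad0\le g_{\lambda ab},h_{\lambda ab}\le K,$$
*has total mass at most 1. Then $\mu(W)\le(2/3)^\ell$.*

*Proof.* Fix $\lambda,a,b$, and take norms and expectations with respect to uniform $x,y$. We have
$$1_W\le e^{-9\ell/4}\sum_{\sigma\in\{\pm1\}^\ell}\exp\Big(\tfrac32\sum_i\sigma_i\xi_i\Big).$$
Put $\eta=3/(2\sqrt n)$ and $\rho=\tanh\eta$. Up to fixed sign changes, each exponential in the sum is $(\cosh\eta)^{\ell n}\le e^{9\ell/8}$ times the density of a pair of strings with coordinatewise correlation $\rho$. For such a pair, the two-function hypercontractive inequality [24] bounds the mean of $g(x)h(y)$ by $\|g\|_{1+\rho}\|h\|_{1+\rho}$. Hence
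$$\mathbb E[gh1_W]\le(2e^{-9/8})^\ell\,\|g\|_{1+\rho}\|h\|_{1+\rho}.$$

If $\mathbb Eg\ge n^{-3\ell}$, then $\|g\|_{1+\rho}\le(Kn^{3\ell})^\rho\,\mathbb Eg=(1+o(1))\mathbb Eg$, and likewise for $h$. If either mean is below $n^{-3\ell}$, then $\mathbb E[gh]\le Kn^{-3\ell}$. Summing over $a,b$ and averaging over $\lambda$ gives
$$\mu(W)\le(1+o(1))(2e^{-9/8})^\ell+Kn^{-\ell}.$$
Since $2e^{-9/8}<0.65$, the claim follows. ∎

*Proof of Theorem 2.* Fix $K\ge1$, and call a setting *light* for a distribution if it has probability at most $K/S$. A uniform setting is light with probability at least $1-1/K$. In each case below, $B$ carries the entanglement and $A$ carries $y$.

*Type I.* Take $(C,D,E,F)=(x,a,y,b)$. Every classical model has the form $P'=p(x|y,b)\,q(a,b,y|x)$, where, displaying every argument that a response function might have,
$$q(a,b,y|x)=\mathbb E_B\Big[1_{D(B,x,b)=a}\ \Pr_A\big[E(A,a,b)=y,\ F(A,B,a,y)=b\big]\Big].$$
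Put $\pi(y|a,b)=\Pr_A[E(A,a,b)=y]$. Let $\Omega$ be the part of $W$ where $x$ is light for $p(\cdot|y,b)$ and $y$ is light for $\pi(\cdot|a,b)$. Then $P(\Omega^c)\le P(W^c)+2/K$.

On $\Omega$ we have $P'\le K\mu$, where $\mu$ is $q/S$ restricted to light $y$. This $\mu$ has the form in Lemma 4, with $\lambda=B$ and $g$ the indicator. Thus $P'(\Omega)\le K(2/3)^\ell$.

*Type II.* Take $(C,D,E,F)=(x,a,y,(y,b))$. On outcomes of this form, a classical model gives $P'=p(x|y,b)\,q(a,b,y|x)$ with
$$q(a,b,y|x)=\mathbb E_B\Big[1_{D(B,x)=a}\ \Pr_A\big[E(A,x,a)=y,\ F(A,B)=(y,b)\big]\Big].$$
Define $\Omega$ among these outcomes as before, now with $\pi(y|x,a)=\Pr_A[E(A,x,a)=y]$. Again $P(\Omega^c)\le P(W^c)+2/K$, and $P'\le Kq/S$ on $\Omega$.

Say that $B$ *favours* $y$ if, given $B$, the first component of $F$ equals $y$ with probability above $K^3/S$. At most $S/K^3$ values are favoured. For fixed $B$ and $x$ the outcome $a$ is determined, and each light $y$ contributes at most $K/S$ after summing over $b$. So favoured values contribute at most $K^{-2}$ to the mass of $q/S$ on $\Omega$.

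In the remaining terms, drop the requirement $E=y$. Lemma 4 then applies with $K^3$ in place of $K$, and $P'(\Omega)\le1/K+K(2/3)^\ell$.

*The Triangle.* Let $C$ carry $x$, and take $D=(x,a)$, $E=(x,y)$ and $F=(y,b)$. Let $\Omega$ consist of the outcomes of this form in $W$ for which $x$ and $y$ are light for the classical marginals of the two components of $E$. Once more $P(\Omega^c)\le P(W^c)+2/K$.

Define favoured values of $y$ as above, and those of $x$ using $D$. Since $E$ is independent of $B$, the probability that it reports a light, favoured setting is at most $2K^{-2}$. Given $B$, the nodes $D$ and $F$ are independent, so Lemma 4 with $K^3$ bounds the remainder. Hence $P'(\Omega)\le2K^{-2}+(2/3)^\ell$.

In all three cases, choosing $K$, then $\ell$, then $n$ large makes the right side of (1) arbitrarily small. ∎

These constructions suffice to treat all small causal structures.

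**Theorem 3.** *Every causal structure with at most six nodes has width 0 or at least $1/e$. The same holds, with any number of nodes, if no two sources have a common child. The constant $1/e$ is optimal.*

*Proof.* Optimality follows from Theorem 1. We may discard any source that has at most one child, or whose children are all children of one other source. Call two observed nodes *siblings* if they share a source, and *adjacent* if they are siblings or are joined by an arrow. Consider the following condition.

> $(\star)$ Whenever $V\to V'$ are siblings, every other observed parent or sibling of $V$ is adjacent to $V'$.

Suppose it fails, with $Z$ the offending parent or sibling. Keep only the observed nodes $Z$, $X_0=V$ and $X_1=V'$. The resulting structure realises all of $\mathcal Q(R_1)$, and its classical set lies in $\mathcal C(R_1^+)$. Lemma 2 gives width at least $1/e$. We therefore assume $(\star)$.

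To show that a width is zero we generate the variables in turn, in the manner of [6,25]. To *draw* a variable from a source means to compute it from fresh randomness in that source and from earlier values, with the required conditional distribution. It is then known to its own children, and to every child of the source that knows those earlier values.

**Sources with disjoint sets of children.** For a child $V$ of a given source, let $I(V)$ be its observed parents that are not children of that source. By $(\star)$ and acyclicity, an arrow $V\to V'$ between siblings implies $I(V)\subseteq I(V')$.

Suppose these sets are totally ordered by inclusion for each source. Order the children of a source so that the sets increase and parents come first. With the outside parents held fixed, the distribution of the children up to $V$ depends only on the values of $I(V)$. They can therefore be drawn in turn from the source. The observed distribution is the product of these conditional distributions and those of the nodes without sources, so the width is 0.

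Otherwise there are siblings $D,F$ with $C\in I(D)\setminus I(F)$ and $E\in I(F)\setminus I(D)$. Keep only these four observed nodes. No arrow joins $D$ and $F$. The arrows $D\to E$ and $F\to C$ cannot both occur, so by symmetry assume the first is absent. Every classical distribution then has the form $p(y)p(x|y,b)q(a,b|x,y)$ with $q$ Bell-local. It is thus classical for the type I structure with added arrows $E\to C$ and $F\to C$. The quantum distribution used for type I is available here too, so the width is 1.

It remains to treat at most six nodes with overlapping sources.

**Three sources.** We have the Triangle, possibly with added arrows. Without arrows the width is 1. Given an arrow $X\to Y$, draw $X$ from the source it shares with the third node $H$. Then draw $(H,Y)$ from their common source. This realises every distribution.

In the remaining cases there are two sources, $\alpha$ and $\beta$. We list their sets of children in that order.

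**Children $\{X,H,H'\}$ and $\{H,H',Y\}$.** If $X$ and $Y$ are adjacent, say $X\to Y$, draw $X$ from $\alpha$ and the rest from $\beta$. Otherwise $(\star)$ implies that $X$ and $Y$ have no observed parents, so they are independent. Draw $X$ from $\alpha$, $Y$ from $\beta$, and then $(H,H')$ from $\alpha$.

**Children $\{X,H\}$ and $\{H,Y,Y'\}$.** Suppose $X$ is adjacent to both $Y$ and $Y'$. Draw those of them that are parents of $X$ from $\beta$, then $X$ from $\alpha$, then the rest from $\beta$.

Otherwise say $X$ is not adjacent to $Y'$. Then $(\star)$ forbids $H\to X$ and $H\to Y'$, and allows $H\to Y$ only if $X$ and $Y$ are adjacent.

* If $H$ is childless, deleting it leaves three observed nodes with disjoint sources, satisfying $(\star)$. This has width 0 by the first case, since the alternative there needs four nodes. The node $H$ can recompute all three values and is generated last.
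* If $H\to Y\leftarrow X$, then $(\star)$ forbids $Y\to Y'$. So $X$ and $Y'$ have no observed parents and are independent. Draw $X$ from $\alpha$, $Y'$ from $\beta$, and then $(H,Y)$ from $\beta$.
* If $H\to Y\to X$, put $(Z,X_0,X_1,X_2)=(Y',H,Y,X)$. The structure realises all of $\mathcal Q(R_2)$. The only other possible arrows are $Y\to Y'$, $Y'\to H$ and $Y'\to Y$. With either of the last two, a classical $Y'$ is a function of $\beta$ alone. So the classical set lies in $\mathcal C(R_2^+)$, and the width is at least $1-s_2>1/e$.

**Children $\{X,H\}$ and $\{H,Y\}$.** There may be a fourth observed node $U$, which has no source. Let $T$ be its set of children, with $T=\emptyset$ if there is no $U$. For width 0 it suffices to reproduce the distribution of $(X,H,Y)$ when $U$ is set to each of its values. By $(\star)$, if $H$ is a parent of $X$ or $Y$, then $X$ and $Y$ are adjacent. Also, an arrow between siblings that starts in $T$ ends in $T$.

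First suppose that $T=\emptyset$ or $H\in T$. If $H$ is a parent of neither $X$ nor $Y$, these two nodes can be generated classically, as they share no source. Then $H$ recomputes them and is generated last. Otherwise assume $X\to Y$ by symmetry.

* If $T=\emptyset$ or $Y\in T$, the distribution of $X$ can depend on $U$ only if $X\in T$. Draw $X$ from $\alpha$ and then $(H,Y)$ from $\beta$.
* If $H\in T$ and $Y\notin T$, then $H\to Y$ is forbidden, so $H\to X$ and $X\in T$. This is $R_2$ with the added arrow $Z\to X_1$. Its classical set lies in $\mathcal C(R_2^+)$, so its width is at least $1-s_2$.

Finally suppose that $H\notin T\ne\emptyset$, with $X\in T$ by symmetry. No member of $T$ is a parent of $H$.

* If $T=\{X\}$, the structure is of type I unless $Y\to X$. In that case $(Y,H)$ does not depend on $U$. Draw $Y$ from $\beta$, then $H$ from $\alpha$, and generate $X$ last.
* If $T=\{X,Y\}$, the structure is of type II unless $H$ is a parent of $X$ or $Y$, say of $X$. In that case draw $H$, which does not depend on $U$, from $\beta$. Now $X$ and $Y$ both know $H$ and $U$. They are joined by an arrow, so they can be generated in turn.

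In every case the width is 0 or at least $1/e$. ∎

## V. Conclusion

Classical-quantum gaps come in infinitely many widths. Up to six nodes the narrowest is $1/e$, the value $e^{1/e-1}$ also occurs, and the last gap to be found, that of $G_1$, is as wide as possible. In $R_k$ the distance from the classical set also counts quantum resources: a distance above $1-s_j$ certifies that more than $j$ sources are non-classical.

Lemma 1 uses quantum theory only through inequality (2) and its analogue for $R_1^+$, which also hold for the generalised probabilistic sources of [6]. So, in every structure covered by Theorems 1 and 2, such sources can get no further from the classical set than quantum ones. This is a quantitative counterpart to the observation in [7] that, up to six nodes, post-quantum correlations occur only where non-classical quantum correlations do.

Our distributions need very large alphabets, so they do not improve the known bounds for few outcomes. We have also not found the exact width of every six-node structure; for $R_2^+$ we have only the lower bound $e^{1/e-1}$. We leave open whether any causal structure has width strictly between 0 and $1/e$.
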